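\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Sec}{\mathcal{S}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\poly}{\mathrm{poly}}

\title{\bf Which Regular Notions of Opacity Can Be Verified Locally?\\
A Trichotomy for Distributed Discrete Event Systems\\ with Observable Shared Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which regular notions of opacity can be verified exactly with observers of the components of a distributed discrete event system. The system has any number of components, its shared events are observable, and its secret states are specified globally, by a circuit or by a union of Cartesian products. A notion is a fixed regular property of the sequence of state labels. It may refer to boundedly many instants named by the intruder, and we assume that it is not trivially true at any length. We prove that every such notion has one of three types, and that the type is computable. For type~I, we construct nondeterministic local observers whose product gives a necessary and sufficient test, and verification is in PSPACE. Verification is coNEXPTIME-complete for type~II and EXPSPACE-complete for type~III. For these two types, recognizing the leaking observations can require doubly exponentially many states, so local observers of exponential size cannot do it. All three types occur.
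\end{abstract}

\section{Introduction}

The components of a networked system expose part of their activity whenever they communicate. An intruder who knows the system can use this activity to infer facts that should remain confidential. \emph{Opacity} requires that the intruder never become certain of such a fact. The concept came from protocol analysis \cite{mazare}, was extended to transition systems in \cite{bryans}, and now has many variants for discrete event systems (DESs). A recent overview is \cite{yin26}.

For a distributed DES, the observer of the global model can be doubly exponential in the number of components. Masopust and Yin \cite{my} proved that verifying current-state opacity is EXPSPACE-complete in general, and PSPACE-complete when the shared events are observable. Under the latter assumption, Pruekprasert and Cai \cite{pc} proposed \emph{local opacity verification}, which uses only observers of the components although the secret is an arbitrary set of global states. They gave sufficient conditions for current-state and initial-state opacity, showed that these conditions are not necessary, and left other notions for future work. This raises the question of how far the local approach can go: for which notions do local observers give an exact answer?

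In this work, we answer the question for all regular notions in which the intruder names boundedly many instants and no claim is trivially true. The answer depends on whether secret behaviors can be spliced. Take two secret behaviors that agree near the start, near the end, near the named instants, and along a long stretch. Follow the first up to that stretch and the second afterwards.
\begin{itemize}
\item If the result is always secret, an exact test by local observers exists, and verification is in PSPACE.
\item If splicing can fail, but only for behaviors that differ on both sides of a named instant, verification is coNEXPTIME-complete.
\item Otherwise, verification is EXPSPACE-complete.
\end{itemize}
In the last two cases, no local observers of exponential size recognize the leaking observations. This statement needs no complexity assumption. If shared events may be unobservable, all of these notions with leaks of unbounded length become EXPSPACE-complete. The trichotomy therefore measures what is gained, for each notion, by assuming that shared events are observable.

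Earlier results on distributed DESs treat particular notions. Besides \cite{my,pc}, Saboori and Hadjicostis \cite{sh10} studied initial-state opacity. Mohajerani and Lafortune \cite{ml} used local observers for current-state, $K$-step and infinite-step opacity, with secrets that are conjunctions or disjunctions of local secrets. Our specification of notions by automata over state labels follows the framework of Wintenberg et al.\ \cite{wblo} for monolithic systems. We know of no earlier classification of all such notions for distributed DESs.

Several of our tools are known. The product form of the intruder's estimate is used in \cite{my,pc}. Our observers extend the two-way observer of Yin and Lafortune \cite{yl}. The splicing condition adapts the classical characterization of shifts of finite type \cite[Theorem~2.1.8]{lm}. Tilings, distributed binary counters and comparisons at a nondeterministically chosen address are standard in lower bounds; see \cite{veb,my}.

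Section~\ref{sec:des} describes the systems. Section~\ref{sec:problem} defines the notions and states the trichotomy. Section~\ref{sec:local} constructs the local observers and proves the upper bounds. Section~\ref{sec:global} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Distributed Discrete Event Systems}\label{sec:des}

\subsection{Local and Global Systems}

A \emph{local DES} is a finite automaton $G_i=(X_i,\Sigma_i,\delta_i,X_{\mathrm{in},i})$ with a partial transition function $\delta_i$ and a set $X_{\mathrm{in},i}$ of initial states. The \emph{global DES} $\GG=G_1\parallel\cdots\parallel G_n$ has state set $\XX=\prod_i X_i$ and initial states $\prod_i X_{\mathrm{in},i}$. An event $\sigma$ can occur if every $G_i$ with $\sigma\in\Sigma_i$ enables it. These components then move, and the others keep their states. We write $x[i]$ for the $i$th coordinate of $x\in\XX$.

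The intruder sees the events of a set $\Sigma_\obs$, in their global order. The \emph{observation} of a run is its sequence of observable events. Runs are finite and start in an initial state.

Global states are labeled by a map $\lambda:\XX\to\Gamma$, where $\Gamma$ is a fixed finite alphabet. The main case is $\Gamma=\{0,1\}$, with $\lambda$ the indicator function of a secret set $\Sec\subseteq\XX$. A \emph{box} is a set $Y_1\times\cdots\times Y_n$ with $Y_i\subseteq X_i$.

\subsection{Epochs and Traces}

The observable events of a run cut its sequence of states into \emph{epochs}. A run with observation $w$ has $T=|w|+1$ epochs. The \emph{block} of an epoch is its sequence of labels, with consecutive repetitions merged. Thus blocks belong to
\[
B=\{b\in\Gamma^+ : \text{no two adjacent letters of $b$ are equal}\}.
\]
The \emph{trace} of the run is the sequence $y=(y_1,\ldots,y_T)\in B^T$ of its blocks. It records every observable step and every change of label. For example, if the labels are $0,0,1$ before the only observable event and $1,1$ after it, the trace is $(01,1)$.

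Let $\Tr(w)\subseteq B^{|w|+1}$ be the set of traces of the runs with observation $w$. For a set $J$ of positions, $y|_J$ is the subsequence of $y$ at those positions. We use the same notation for sets of traces.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notions of Opacity}

The intruder tries to make a claim that is true of every run compatible with the observation. A claim may name some epochs, as in ``the state was secret in epoch $t$''. Let $C$ be a finite alphabet, disjoint from $\Gamma$, with a blank letter $\circ$. Its other letters are called \emph{marks}.

\begin{defn}[Regular notion]
A \emph{regular notion} is a regular language $L\subseteq(BC)^+$ over $\Gamma\cup C$ whose words contain at most $r$ marks, for some constant $r\ge0$. For a \emph{claim} $c\in C^T$, let
\[
L_c=\{y\in B^T: y_1c_1y_2c_2\cdots y_Tc_T\in L\}.
\]
The notion is \emph{proper} if $L_c\ne B^T$ for all $T$ and all $c\in C^T$.
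\end{defn}

\begin{defn}[Opacity]
An observation $w$ is a \emph{leak} if $\emptyset\ne\Tr(w)\subseteq L_c$ for some claim $c$ of length $|w|+1$. The labeled system is \emph{$L$-opaque} if it has no leak.
\end{defn}

Table~\ref{tab} lists examples. The equality $y_t=1$ says that all states of epoch $t$ are secret. The types in the last column are defined below and justified in Remark~\ref{rem:examples}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|}
\hline
Notion & Condition for $y\in L_c$ & Type\\
\hline
Current-state & $y_T=1$ & I\\
Initial-state & $y_1$ begins with $1$ & I\\
Infinite-step & $c$ marks one epoch $t$, and $y_t=1$ & I\\
$K$-step, $K$ fixed & the same, with $T-t\le K$ & I\\
Strong $K$-step \cite{fm}, $K$ fixed & one of the last $K+1$ blocks contains $1$ & I\\
Always secret & $y_1=\cdots=y_T=1$ & I\\
Secret throughout one of two periods & $c$ marks one epoch $t<T$, and & II\\
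 & $y_1=\cdots=y_t=1$ or $y_{t+1}=\cdots=y_T=1$ & \\
Strong infinite-step \cite{myl} & some block contains $1$ & III\\
Repeated visit & at least two blocks contain $1$ & III\\
\hline
\end{tabular}
\caption{Proper regular notions over $\Gamma=\{0,1\}$. Claims are blank unless a mark is mentioned.}
\label{tab}
\end{table}

\subsection{Opacity Verification Problem}

\begin{defn}[Verification problem]
Fix a regular notion $L$. Given $G_1,\ldots,G_n$, $\Sigma_\obs$ and $\lambda$, decide whether the system is $L$-opaque.
\end{defn}

The number $n$ is part of the input, and $N$ denotes the input size. Constants hidden in $O(\cdot)$ and $\poly(\cdot)$ depend only on $L$. Our upper bounds allow $\lambda$ to be given by a Boolean circuit. Our lower bounds hold even if each set $\lambda^{-1}(\gamma)$ is given as a union of boxes. Except in Section~\ref{sec:hidden}, we make the assumption of \cite{pc}.

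\begin{asm}\label{asm}
Every event that belongs to two or more local DESs is observable.
\end{asm}

Different languages can define the same leaks, so we first remove two kinds of redundancy.

\begin{lem}\label{lem:normal}
Every regular notion can be effectively replaced by one that has the same leaks in every system and satisfies the following conditions. Properness is preserved.
\begin{enumerate}
\item[(N1)] Each $L_c$ is closed under replacing the last block by a nonempty prefix of it.
\item[(N2)] If $|c|=|c'|$ and $\emptyset\neq L_c\subseteq L_{c'}$, then $L_c=L_{c'}$.
\end{enumerate}
\end{lem}
\begin{proof}
A run can be stopped anywhere in its last epoch, so $\Tr(w)$ has the closure property in (N1). We may therefore replace each $L_c$ by its largest subset with that property. This removes from $L$ the words obtained from $(BC)^+\setminus L$ by lengthening the last block, and so preserves regularity.

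Next, delete all words whose claim $c$ has $L_c\subsetneq L_{c'}$ for some $c'$ of the same length. There are finitely many claims of each length, so the leaks do not change. To see that regularity is preserved, call two blocks equivalent if they act identically on a deterministic automaton for the current language. There are finitely many classes, and inclusions between the sets $L_c$ can be tested on representatives. The deleted claims are thus defined from regular conditions by Boolean operations and quantification over words of the same length on finite alphabets. They form an effectively regular set. Both steps only shrink the sets $L_c$.
\end{proof}

From now on, $L$ is in this normal form. We call it \emph{unbounded} if $L_c\neq\emptyset$ for arbitrarily long claims $c$. Fix a complete deterministic automaton $\Aut$ for $L$, with state set $Q$. Let $\kappa$ be the number of transformations of $Q$ induced by words. Let $B_0\subseteq B$ be a finite set containing one block for each transformation induced by a block. Replacing a block by its representative in $B_0$ never changes membership in $L$.

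\subsection{Three Types of Notions}

The \emph{anchors} of a claim $c\in C^T$ are the positions $1$ and $T$ and the marked positions. A \emph{gap} is a maximal interval of positions containing no anchor. If $L_c\ne\emptyset$, there are at most $r+1$ gaps. The \emph{splice} of $y,z\in B^T$ at $t$ is
\[
y\Join_t z=(y_1,\ldots,y_t,z_{t+1},\ldots,z_T).
\]

\begin{defn}[Conflicts and types]
A \emph{$k$-conflict} is a tuple $(c,y,z,t)$ such that $y,z\in L_c$, $y\Join_t z\notin L_c$, and $y$ and $z$ agree at all positions within distance $k$ of $t$ or of an anchor. It is \emph{inner} if all positions at which $y$ and $z$ differ lie in one gap.

The notion has \emph{type III} if it has inner $k$-conflicts for every $k$. It has \emph{type II} if it has $k$-conflicts for every $k$ but is not of type III. Otherwise it has \emph{type I}.
\end{defn}

Our main result is the following.

\begin{thm}[Trichotomy]\label{thm:main}
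Let $L$ be a proper regular notion. Its type is computable from an automaton for $L$. Under Assumption~\ref{asm}, the following statements hold.
\begin{enumerate}
\item If $L$ has type I, the leaks are recognized by a product of nondeterministic local observers with $2^{\poly(N)}$ states. Verification is in PSPACE, and is PSPACE-complete if $L$ is unbounded.
\item If $L$ has type II, verification is coNEXPTIME-complete. Every non-opaque instance has a leak of length at most $2^{\poly(N)}$.
\item If $L$ has type III, verification is EXPSPACE-complete. For each $m\ge1$, some non-opaque instance of size $\poly(m)$ has no leak shorter than $2^{2^m}$.
\item If $L$ has type II or III, then for each even $m\ge2$ there is an instance of size $\poly(m)$ whose leaks cannot be recognized by a nondeterministic finite automaton with fewer than $2^{2^m}$ states.
\end{enumerate}
\end{thm}

Suppose that each component has an observer with $2^{\poly(N)}$ states, and that these observers read the observation together. Whatever conditions are imposed on their joint states and moves, the result is an automaton with $2^{\poly(N)}$ states. By items 1 and 4, such observers can recognize the leaks of all instances \emph{if and only if} $L$ has type I.

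Theorem~\ref{thm:main} follows from Lemma~\ref{lem:threshold} and Theorems~\ref{thm:I}, \ref{thm:upper} and \ref{thm:lower}. We begin with computability. A \emph{piece} is a word in $(BC)^*$. Its length is its number of blocks, and it is \emph{blank} if it has no marks.

\begin{lem}\label{lem:loop}
Every blank piece of length $\kappa$ has a factorization $ss'$ into pieces, and a blank piece $f$ of length $\kappa!$, such that $sf^js'$ and $ss'$ act identically on $Q$ for all $j\ge0$.
\end{lem}
\begin{proof}
Two of its $\kappa+1$ prefixes that are pieces, say $s$ and $sf_0$, act identically. Let $f$ be the power of $f_0$ of length $\kappa!$.
\end{proof}

We call $f$ a \emph{loop} of the piece, and the point between $s$ and $s'$ its \emph{insertion point}.

\begin{lem}\label{lem:threshold}
The notion has type I if and only if it has no $\kappa$-conflict. It has type III if and only if it has an inner $\kappa$-conflict. Both conditions are decidable.
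\end{lem}
\begin{proof}
Let $(c,y,z,t)$ be a $\kappa$-conflict, and call $t$ and the anchors special positions. Consider an open interval between consecutive special positions in which $y$ and $z$ differ. Its first $\kappa$ positions and its last $\kappa$ positions are disjoint blank stretches on which $y$, $z$ and their splice agree. Insert $k$ copies of a loop into every such stretch, in all three traces and in the claim. Membership in $L$ is unchanged, and every disagreement is now farther than $k$ from the special positions. We obtain a $k$-conflict, which is inner if the original one was. This proves the two equivalences.

It suffices to look for $\kappa$-conflicts with blocks in $B_0$. These, and the inner ones among them, are recognized by a finite automaton that reads $c,y,z$ in parallel with position $t$ marked. Emptiness is decidable.
\end{proof}

\begin{remark}\label{rem:examples}
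In the first five rows of Table~\ref{tab}, membership depends only on positions within a bounded distance of the anchors. In the sixth, $L_c$ has at most one element. Normalization preserves these facts, so the six notions have type I.

For the last two rows, take traces whose blocks are $0$ except for one visit, or two visits, respectively. Put the visits of $y$ well after $t$ and those of $z$ well before $t$, away from both ends. The splice has no visit, so these notions have type III.

The notion with two periods is already in normal form. Indeed, for $t<t'$ the traces $1^t0^{T-t}$ and $0^{t'}1^{T-t'}$ show that the two claims are incomparable. Let $y$ have a single block $0$ in the middle of the first period, let $z$ have one in the middle of the second, and let all other blocks be $1$. Their splice at the mark is not in $L_c$, which gives $k$-conflicts for all $k$. If two distinct members of $L_c$ differ in one period only, both are constantly $1$ in the other period, and so is their splice. Hence there is no inner conflict, and the type is II.
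\end{remark}

\begin{remark}
Properness excludes only a degenerate case. If $L_c=B^T$, every system with an observation of length $T-1$ is non-opaque. Deleting the claims longer than $T$ then preserves the verdict and leaves a notion of type I. Section~\ref{sec:local} does not use properness.
\end{remark}

\section{Local Opacity Verification}\label{sec:local}

\subsection{Shared Events}

Add an observable event $\$$ that belongs to no component and is a self-loop at every global state. For an observation $w$, put $\bar w=w\$$. The $t$th letter of $\bar w$ closes the $t$th epoch.

For $\sigma\in\Sigma_\obs\cup\{\$\}$, define a relation $R_i(\sigma)$ on $X_i$. It relates $x$ to $x'$ if $G_i$ can move from $x$ to $x'$ by unobservable events, followed by $\sigma$ when $\sigma\in\Sigma_i$. Also let $R_0(\sigma)$ relate $q$ to $q'$ if $\Aut$ moves from $q$ to $q'$ on $b\circ$ for some block $b$. Extend these relations to words by composition, and put
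\[
R(\alpha)=(R_0(\alpha),R_1(\alpha),\ldots,R_n(\alpha)).
\]
Then $R(\alpha\beta)=R(\alpha)R(\beta)$, with composition taken coordinatewise. There are at most
\[
M=2^{|Q|^2+\sum_i|X_i|^2}
\]
tuples of relations.

\begin{lem}\label{lem:product}
Let $\alpha$ be nonempty. There is a global path from $x$ to $x'$ that has observation $\alpha$ and ends with an observable event if and only if $(x[i],x'[i])\in R_i(\alpha)$ for $i=1,\ldots,n$.
\end{lem}
\begin{proof}
Projecting a global path gives the local paths. Conversely, let $\alpha$ be one letter. By Assumption~\ref{asm}, unobservable events are private. We can therefore execute the unobservable parts of the local paths one component after another, and then execute $\alpha$. Longer words follow by induction, since the intermediate local states can be chosen independently.
\end{proof}

In particular, $\Tr(w)\ne\emptyset$ if and only if, for every $i\ge1$, the relation $R_i(\bar w)$ has a pair that starts in $X_{\mathrm{in},i}$.

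Let $|c|=|\bar w|=T$, and let $J$ be a set of positions containing all anchors. The \emph{$J$-view} of $(w,c)$ is obtained from the sequence
\[
(\bar w_1,c_1),\ldots,(\bar w_T,c_T)
\]
by replacing each maximal interval $I$ outside $J$ with the single item $R(\bar w|_I)$. The view is \emph{safe} if $\Tr(w)|_J\subseteq L_c|_J$.

\begin{lem}\label{lem:view}
The $J$-view determines $\Tr(w)|_J$ and $L_c|_J$. Safety is decidable in space polynomial in $N$ and the size of the view.
\end{lem}
\begin{proof}
Starting in an initial global state, walk through the items of the view. At an item $(\sigma,\gamma)$, execute unobservable events, record the block of this epoch, and execute $\sigma$. At a tuple of relations, jump to a state related to the current one in every component. By Lemma~\ref{lem:product}, the recorded sequences form exactly $\Tr(w)|_J$.

Likewise, a sequence of blocks is in $L_c|_J$ exactly when $\Aut$ can accept by reading these blocks with their claim letters and jumping along $R_0$ at the other items. This uses the fact that the omitted positions are blank.

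To detect that the view is unsafe, guess a walk one step at a time. Store the current global state and the set of states that $\Aut$ can have reached. Accept if the final set contains no accepting state. This takes nondeterministic polynomial space, and Savitch's theorem applies.
\end{proof}

An item consisting of identity relations has no effect on either set. We may thus regard an empty interval as such an item.

\subsection{Windows}

Put $h=2\kappa+2$. A \emph{core} of $c$ is a maximal interval of positions at distance greater than $\kappa$ from all anchors, provided that it has at least $h$ positions. Each gap contains at most one core. The \emph{frame} $A$ is the set of positions outside the cores. For claims with at most $r$ marks, $|A|$ is bounded by a constant. A \emph{window} is an interval of $h$ positions within a core.

\begin{lem}\label{lem:window}
Let $c\in C^T$ and $y\in B^T$. Suppose that either
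\begin{enumerate}
\item[(a)] $L$ has type I and $F=A$, or
\item[(b)] $L$ has type I or II and $F$ is the complement of one core.
\end{enumerate}
Then $y\in L_c$ if and only if $y|_J\in L_c|_J$ for $J=F$ and for all $J=F\cup W$, where $W$ is a window disjoint from $F$.
\end{lem}
\begin{proof}
Only sufficiency needs proof. Choose $y'\in L_c$ agreeing with $y$ on $F$. If $y'\neq y$, let $p$ be the first position at which they differ. It lies in a core disjoint from $F$.

If a window ends at $p$, call it $W$ and put $t=p-\kappa-1$. Otherwise let $W$ be the first window of this core, which contains $p$, and let $t$ be the anchor preceding the core. Choose $z\in L_c$ agreeing with $y$ on $F\cup W$.

In both cases, $y'$ and $z$ agree within distance $\kappa$ of $t$ and of all anchors, and $z$ agrees with $y$ at positions $t+1,\ldots,p$. In case (b), $y'$ and $z$ differ only within one gap. Lemma~\ref{lem:threshold} excludes the corresponding conflict, so $y'\Join_t z\in L_c$. This trace agrees with $y$ on $F$ and at all positions up to $p$. Repeating the argument gives $y\in L_c$.
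\end{proof}

\subsection{Exact Local Observers}

We now check all the windows in one pass over the observation.

\begin{thm}\label{thm:I}
Suppose that Assumption~\ref{asm} holds and $L$ has type I. The leaks are recognized by a nondeterministic automaton with
\[
(|\Sigma_\obs|+1)^{O(1)}\prod_{i=1}^n2^{O(|X_i|^2)}
\]
states. A state consists of a bounded list of events, claim letters and relations on $Q$, together with a bounded list of relations on $X_i$ for each $i$. The updates of the $i$th list use no component other than $G_i$. The labeling $\lambda$ is used only to decide which states are allowed. Verification is in PSPACE.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:window}(a), $\Tr(w)\subseteq L_c$ holds exactly when the $A$-view and all $(A\cup W)$-views are safe.

The automaton first guesses a candidate $A$-view $V$. This is a sequence of boundedly many items. We require that, when each tuple of relations is expanded into $h$ or more blank positions, the claim has at most $r$ marks and the other items form exactly its frame. This condition does not depend on the lengths of the expansions. We also require that $\$$ occur exactly in the last item and that $V$ be safe. Finally, the composition of the relations along $V$ must pass the nonemptiness test following Lemma~\ref{lem:product}.

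The automaton then reads $\bar w$ along $V$, treating the final $\$$ as an empty move. At an item $(\sigma,\gamma)$, it checks that the next event is $\sigma$. At a tuple $P^*$, it reads a word $\alpha$ of length at least $h$ as follows.

It holds a triple $(P,\beta,P')$, where $|\beta|=h$. The intended meaning is that $\alpha=\alpha_1\beta\alpha_2$, the prefix $\alpha_1$ has been read, $P=R(\alpha_1)$ and $P'=R(\alpha_2)$. Initially $P$ is the identity, and $\beta,P'$ are guessed subject to $R(\beta)P'=P^*$. On reading $\sigma$, the automaton may move
\[
(P,\ \sigma\beta_0,\ P')\ \longrightarrow\ (PR(\sigma),\ \beta_0\sigma',\ P'')
\qquad\text{if } P'=R(\sigma')P''.
\]
If $P'$ is the identity, it may instead finish the item by reading $\beta$. A triple is allowed only if replacing $P^*$ in $V$ by $P$, the letters of $\beta$ with blank claims, and $P'$ gives a safe view.

In an accepting run, the values $P$ are correct by forward induction, and the values $P'$ are correct by backward induction. Hence $V$ is the true $A$-view for the claim determined by the run, and every window has been checked. So $w$ is a leak. Conversely, the true values for a leak give an accepting run.

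All equations between tuples are coordinatewise, which gives the stated structure and size. States have polynomial descriptions, and Lemma~\ref{lem:view} decides in polynomial space whether a state is allowed. Emptiness is therefore in PSPACE.
\end{proof}

The $i$th list is the local observer of $G_i$. The sufficient conditions of \cite{pc} examine one observer at a time, whereas this exact test examines tuples of observer states. It never stores an estimate as a set of global states.

\subsection{Upper Bounds for the Other Types}

\begin{thm}\label{thm:upper}
For every regular notion, verification is in EXPSPACE, even without Assumption~\ref{asm}. If Assumption~\ref{asm} holds and $L$ has type I or II, every non-opaque instance has a leak of length at most $2^{\poly(N)}$, and verification is in coNEXPTIME.
\end{thm}
\begin{proof}
Guess $\bar w$ and $c$ letter by letter. Maintain the set of pairs in $\XX\times Q$ reached by the runs with the observation read so far, with $\Aut$ reading their blocks and the claim letters. Each update takes exponential time. At the end, $\emptyset\neq\Tr(w)\subseteq L_c$ holds exactly when the set is nonempty and all its $Q$-coordinates are accepting. This proves the EXPSPACE bound. It also shows that a leak of exponential length can be guessed and checked in exponential time.

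Now let $L$ have type I or II. Take a shortest leak $w$ and a claim $c$ witnessing it. Suppose that a core $K$ has more than $M^2|\Sigma_\obs|^h$ windows. Then there are two factorizations
\[
\bar w|_K=\alpha_1\beta\alpha_2=\alpha_1'\beta\alpha_2'
\]
with $|\beta|=h$, $|\alpha_1|<|\alpha_1'|$, $R(\alpha_1)=R(\alpha_1')$ and $R(\alpha_2)=R(\alpha_2')$. Replace this factor by the shorter word $\alpha_1\beta\alpha_2'$, and delete the same number of blanks from the core of $c$. Call the result $(w',c')$, and call the shortened core $K'$.

The replacement preserves the value of $R$. Hence $\Tr(w')\neq\emptyset$, and the view that omits $K'$ equals the original view that omits $K$. Each window of $K'$ lies within $\alpha_1\beta$ or within $\beta\alpha_2'$. In the first case, use $R(\alpha_2')=R(\alpha_2)$. In the second, use $R(\alpha_1)=R(\alpha_1')$. Either way, the view that keeps this window and all positions outside $K'$ equals a view of $(w,c)$.

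Every view of $(w,c)$ is safe. Lemmas~\ref{lem:view} and \ref{lem:window}(b) therefore give $\Tr(w')\subseteq L_{c'}$, contrary to the choice of $w$. Thus
\[
|w|\le |A|+(r+1)\bigl(M^2|\Sigma_\obs|^h+h\bigr)=2^{\poly(N)}.\qedhere
\]
\end{proof}

\section{Opacity Verification of the Global System}\label{sec:global}

In this section $L$ is proper. We show that a conflict can be used to compare two tables of exponential size. An inner conflict allows this comparison to be repeated any number of times.

\subsection{Equality Patterns}

For $p\in\{0,1\}^d$, let $\bar p$ be its bitwise complement. We say that $\Phi\subseteq\{0,1\}^d$ \emph{tests equality} if
\[
p\in\Phi\text{ and }\bar p\in\Phi
\quad\Longleftrightarrow\quad p_1=\cdots=p_d.
\]

\begin{lem}\label{lem:pattern}
If $L$ has type III, there is a family of words
\begin{equation}\label{eq:III}
v_0\ f^{i}\,u_1^{(p_1)}\,e^{j}\,u_2^{(p_2)}\,g^{l}\ v_1,
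\qquad p\in\{0,1\}^2,
\end{equation}
and if $L$ has type II, there are $d\ge2$ and a family of words
\begin{equation}\label{eq:II}
v_0\ f_1^{i_1}u_1^{(p_1)}g_1^{l_1}\ v_1\ \cdots\ v_{d-1}\ f_d^{i_d}u_d^{(p_d)}g_d^{l_d}\ v_d,
\qquad p\in\{0,1\}^d,
\end{equation}
with the following properties. The $v_q$ are nonempty pieces. All other named pieces are blank and have a common length $\ell\ge1$. All blocks belong to $B_0$. For all nonnegative exponents, the word is in $L$ exactly when $p\in\Phi$, where $\Phi$ is a fixed set that tests equality.
\end{lem}
\begin{proof}
\emph{Type III.} Take an inner $\kappa$-conflict $(c,y,z,t)$. The splice equals neither $y$ nor $z$, so they differ on both sides of $t$, within one gap. Consider the first $\kappa$ positions of that gap, the $\kappa$ positions following $t$, and the last $\kappa$ positions of the gap. These three stretches are disjoint, and $y,z$ agree on them. Let $f,e,g$ be their loops.

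Cut the words encoding $y$ and $z$ at the three insertion points. They become $v_0u_1^{(0)}u_2^{(0)}v_1$ and $v_0u_1^{(1)}u_2^{(1)}v_1$, and the splice becomes $v_0u_1^{(0)}u_2^{(1)}v_1$. All four choices of $p$ contain the three stretches, so membership of \eqref{eq:III} depends only on $p$. We have $00,11\in\Phi$ and $01\notin\Phi$. Hence $\Phi$ tests equality.

\emph{Type II.} Let $y,z\in L_c$ agree within distance $\kappa$ of all anchors. A \emph{mixture} of them is obtained by choosing, in each gap, the content of $y$ or that of $z$. We first show that some such pair has a mixture outside $L_c$.

Take a $\kappa$-conflict $(c,y,z,t)$ and suppose that all mixtures of $y,z$ are in $L_c$. Then $t$ is not an anchor, since otherwise the splice would be a mixture. Form two mixtures that follow $y$ before the gap containing $t$ and follow $z$ after it. In that gap, let the first follow $y$ and the second follow $z$. Their splice at $t$ is $y\Join_t z$. They form an inner $\kappa$-conflict, contrary to Lemma~\ref{lem:threshold}.

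Among all pairs with a mixture outside $L_c$, choose one that differs in the least number $d$ of gaps. Clearly $d\ge2$. Index its mixtures by $\{0,1\}^d$, and let $\Phi$ be the set of indices of those in $L_c$. Then $0^d,1^d\in\Phi$ and $\Phi\ne\{0,1\}^d$. By minimality, if two members of $\Phi$ have Hamming distance less than $d$, all their coordinatewise mixtures are in $\Phi$.

Suppose that $p,\bar p\in\Phi$ for a nonconstant $p$, and let $s\neq1^d$ be any bit vector. Mixing $0^d$ with $p$ and with $\bar p$ gives $s\wedge p\in\Phi$ and $s\wedge\bar p\in\Phi$. These two vectors have distance less than $d$, and $s$ is a mixture of them. Thus $s\in\Phi$. This makes $\Phi$ the whole cube, a contradiction. So $\Phi$ tests equality. Taking loops $f_q,g_q$ in the first and last $\kappa$ positions of each of the $d$ gaps gives \eqref{eq:II}.

\emph{Lengths.} All loops have length $\kappa!$, and $u_q^{(0)},u_q^{(1)}$ have equal lengths. If a loop factors as $e=e'e''$, then
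\[
ue^{j+1}=(ue')(e''e')^je''.
\]
Apply this identity from left to right to each pair $u_q^{(0)},u_q^{(1)}$ and the loop following it, absorbing $e''$ into the next piece or pair of pieces. We can thereby make all lengths $|u_q^{(b)}|$ divisible by $\kappa!$. Append copies of the following loop until they have a common positive length $\ell$, and replace every loop by its power of length $\ell$. Each new word is an old word with the same $p$ and other exponents. Finally, replace all blocks by their representatives.
\end{proof}

\subsection{Encoding Tilings}\label{sec:construction}

A \emph{tile system} is a finite set of tiles, each with a left, right, top and bottom color, together with a border color for each of the four sides. In a \emph{tiling} of a rectangle, adjacent tiles agree on their common side, and all outer sides have the prescribed border colors. We use the following standard facts \cite{veb,schw}. Given a tile system and $m$ in unary,
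\begin{itemize}
\item it is EXPSPACE-complete to decide whether some rectangle of width $2^m$ has a tiling;
\item for even $m$, it is NEXPTIME-complete to decide whether the $2^{m/2}\times2^{m/2}$ square has a tiling.
\end{itemize}
In the usual simulation of a Turing machine, the tiles on the bottom border force the initial configuration and those on the top border check acceptance. We encode the first problem using \eqref{eq:III} and the second using \eqref{eq:II}.

\medskip\noindent\emph{The counter.}
For $1\le i\le m$, the component $G_i$ has four states $(a_i,\nu_i)\in\{0,1\}^2$. Initially $\nu_i=0$ and $a_i$ is arbitrary. The \emph{address} $a=(a_1,\ldots,a_m)$ never changes and does not affect which events are enabled. The \emph{counter} $\nu$ is determined by the observation.

Fix an order of significance on the bits. An \emph{increment at bit $j$} requires that bit $j$ be $0$ and all less significant bits be $1$, and it flips these bits. A \emph{reset} requires that all bits be $1$, and it flips them all. Each component can check and perform its own part of an operation, so a shared event can implement it. Each of the conditions $\nu<a$, $\nu=a$ and $\nu>a$ is a union of at most $m$ boxes, according to the most significant differing bit.

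\medskip\noindent\emph{The schedule.}
The schedule is a directed graph with one initial vertex and one final vertex, the latter without outgoing edges. Its edges are the observable events. Each is shared by all components and performs one counter operation or none. Each vertex represents an epoch and carries a claim letter.

A piece $v_q$ is represented by a chain of $|v_q|$ vertices carrying its claim letters. A \emph{round} is a chain of $\ell$ vertices with blank letters, and it displays one tile. The edges leaving a round perform an increment or a reset. A \emph{pass} is a sequence of rounds that ends at the first reset. It has $2^m$ rounds and displays one tile for each value of $\nu$.
\begin{itemize}
\item For type III, the schedule runs through $v_0$, any positive number of passes, and $v_1$. The passes display the rows of a rectangle from bottom to top. Vertices remember the current tile and whether the row is the first or the last. Edges enforce horizontal matching and all four borders.
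\item For type II, the schedule runs through $v_0,\ldots,v_d$, with one pass between consecutive pieces. The two halves of $\nu$ are the coordinates of a cell of the square. The first pass lists the cells row by row and enforces horizontal matching and the left and right borders. The other passes exchange the significance of the two halves. They list the cells column by column and enforce vertical matching and the other two borders. The end of a row or column is recognized by a reset or an increment in the more significant half.
\end{itemize}
Both schedules have polynomial size. A path from the initial vertex whose operations are all enabled is \emph{complete} if it ends at the final vertex. For a complete path $w$, let $c(w)$ be the sequence of claim letters on its vertices. By Lemma~\ref{lem:pattern}, $L_{c(w)}\ne\emptyset$.

The remaining tiling constraints are \emph{comparisons}. For type III, a comparison is specified by an address and two consecutive passes. Its two data are the top color of the lower tile and the bottom color of the upper tile at that address. For type II, a comparison is specified by an address. Its $d$ data are the tiles displayed at that address in the $d$ passes. A complete path is \emph{consistent} if the data of every comparison are equal. Consistent complete paths correspond exactly to tilings.

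\medskip\noindent\emph{The controller.}
A nondeterministic automaton $H$ follows the schedule and outputs one block of $B_0$ in each epoch. The output is a function of its state and of the comparison between $\nu$ and $a$. Its initial state selects one of two modes.

In \emph{free mode}, $H$ chooses its outputs arbitrarily. It runs $\Aut$ on the outputs and claim letters, including those of the current epoch. It may enter the final vertex only with an accepting state of $\Aut$. Along an incomplete path with $T$ vertices, the free outputs are therefore all of $B_0^T$. Along a complete path $w$, they are exactly $L_{c(w)}\cap B_0^T$.

In \emph{test mode}, $H$ initially chooses a bit $\eta$ and a possible datum $\varphi$, which is a color for type III and a tile for type II. Along each $v_q$, it outputs the blocks of that piece. We say that it \emph{tests a pass with $(f,u,g)$} if, in each round, it outputs the blocks of
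\[
f\ \text{ if }\nu<a,\qquad u^{(b)}\ \text{ if }\nu=a,\qquad g\ \text{ if }\nu>a.
\]
Here the order is that of the pass. The bit $b$ is $1-\eta$ if the datum displayed in the round equals $\varphi$, and $\eta$ otherwise.

For type II, $H$ tests the $q$th pass with $(f_q,u_q,g_q)$. For type III, it nondeterministically selects two consecutive passes. It tests the first with $(f,u_1,e)$, using top colors, and the second with $(e,u_2,g)$, using bottom colors. It outputs $f$ in each round of the earlier passes and $g$ in each round of the later ones. It may enter $v_1$ only after testing two passes.

Along a complete path $w$, each test output, combined with $c(w)$, is a word of the form \eqref{eq:III} or \eqref{eq:II}. Its vector $p$ records which data of one comparison equal $\varphi$, and changing $\eta$ complements $p$. Every comparison and every choice of $\varphi$ and $\eta$ occurs.

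\medskip\noindent\emph{The controller as a local DES.}
Let $\mu$ be the greatest length of a block in $B_0$. The component $G_{m+1}$ has states $(s,j)$, for each state $s$ of $H$ and $1\le j\le\mu$, and states $(s,\tau)$, for each transition $\tau$ leaving $s$. A private unobservable event leads from $(s,j)$ to $(s,j+1)$ for $j<\mu$. A separate private unobservable event for each $\tau$ leads from $(s,\mu)$ to $(s,\tau)$. The observable event of $\tau$ leads from $(s,\tau)$ to $(s',1)$, where $s'$ is the target of $\tau$. The initial states are the $(s,1)$ with $s$ initial.

At $(s,j)$, the global label is the $j$th letter of the current output block. If the block has fewer than $j$ letters, or if the state is $(s,\tau)$, the label is its last letter.

The resulting instance has deterministic transition functions, satisfies Assumption~\ref{asm}, and is computable in polynomial time. Each $\lambda^{-1}(\gamma)$ is a union of polynomially many boxes. The set $\Tr(w)$ consists of the outputs of $H$ along $w$, with the last block possibly shortened. By (N1), for every claim $c$,
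\begin{equation}\label{eq:outputs}
\Tr(w)\subseteq L_c\quad\Longleftrightarrow\quad\text{all outputs of $H$ along $w$ belong to }L_c.
\end{equation}

\begin{lem}\label{lem:leaks}
The leaks of this instance are exactly the consistent complete paths.
\end{lem}
\begin{proof}
Every observation is a path of the schedule whose operations are enabled. If it is incomplete, its outputs include $B_0^T$. An inclusion $B_0^T\subseteq L_c$ would give $L_c=B^T$, contrary to properness. So incomplete paths do not leak.

Let $w$ be complete. Free mode ensures that $\Tr(w)\neq\emptyset$. If $w$ is consistent, every test has a constant vector $p$. All outputs then belong to $L_{c(w)}$, and $w$ leaks by \eqref{eq:outputs}.

Conversely, suppose that $\Tr(w)\subseteq L_{c'}$. The free outputs give $L_{c(w)}\subseteq L_{c'}$, and (N2) gives equality. Hence every test has $p\in\Phi$. If some comparison had unequal data, choosing one of them as $\varphi$ would give a nonconstant $p$. The two values of $\eta$ would then put both $p$ and $\bar p$ in $\Phi$, contrary to Lemma~\ref{lem:pattern}.
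\end{proof}

Free mode is what prevents the intruder from switching to another claim. It supplies all traces of a maximal claim, up to representatives, so any one trace outside that claim defeats every claim.

\subsection{Lower Bounds}

\begin{thm}\label{thm:lower}
Let $L$ be a proper regular notion. Under Assumption~\ref{asm}, verification is PSPACE-hard if $L$ is unbounded, coNEXPTIME-hard if $L$ has type II, and EXPSPACE-hard if $L$ has type III. The lower bounds on leak length and automaton size in items 3 and 4 of Theorem~\ref{thm:main} also hold.
\end{thm}
\begin{proof}
\emph{Types II and III.} By Lemma~\ref{lem:leaks}, the instance is non-opaque exactly when the tiling exists. This gives both hardness results, since EXPSPACE is closed under complement.

\emph{Leak length.} For $b,k\in\{0,1\}$, take a tile with bottom color $b$, left color $k$, top color $b\oplus k$ and right color $b\wedge k$. Give the bottom and right borders color $0$, and the top and left borders color $1$. Each row adds one to a binary number with $2^m$ digits, without overflow. The only tiling of width $2^m$ has $2^{2^m}-1$ rows. Each row has at least two epochs, and $v_0,v_1$ are nonempty. For type III, the only leak therefore has length at least $2^{2^m}$.

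\emph{Automaton size.} For type II, take two distinct tiles on which all colors equal the common border color. For type III, take four tiles with the same neutral color on their left and right sides and with (bottom, top) colors
\[
(\bot,0),\quad(\bot,1),\quad(0,\top),\quad(1,\top).
\]
Use $\bot$ on the bottom border, $\top$ on the top border, and the neutral color on the other two.

In both cases the tilings are indexed by $\xi\in\{0,1\}^{2^m}$, and the first pass determines $\xi$, as does the second. Split the corresponding leak as $\alpha_\xi\beta_\xi$ at the last vertex of the first pass. For $\xi\neq\xi'$, the word $\alpha_\xi\beta_{\xi'}$ is either not a path or an inconsistent path. It is therefore not a leak. In any nondeterministic automaton for the leaks, accepting runs on the words $\alpha_\xi\beta_\xi$ must pass through pairwise distinct states after $\alpha_\xi$. There are $2^{2^m}$ such states.

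\emph{Unbounded notions.} Some word of $L$ has a gap with at least $\kappa$ positions. By Lemma~\ref{lem:loop}, there are nonempty pieces $v_0,v_1$ and a nonempty blank piece $f$ such that
\begin{equation}\label{eq:pump}
v_0f^iv_1\in L\qquad\text{for all }i\ge0.
\end{equation}
We reduce from nonemptiness of the intersection of deterministic finite automata, which is PSPACE-complete \cite{kozen}. Use these automata in place of the counter components. The schedule runs through $v_0$, any number of rounds of length $|f|$, and $v_1$. Each edge entering a round makes all the automata read a common input letter. Each edge entering $v_1$ requires all of them to be in accepting states. Let the controller have free mode only.

As in Lemma~\ref{lem:leaks}, incomplete paths do not leak and complete paths do. A complete path exists exactly when the intersection is nonempty.
\end{proof}

\subsection{Unobservable Shared Events}\label{sec:hidden}

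Without Assumption~\ref{asm}, the three types cannot be distinguished by their complexity. The next theorem extends \cite[Theorem~14]{my}, which concerns current-state opacity.

\begin{thm}\label{thm:hidden}
If shared events may be unobservable, verification is EXPSPACE-complete for every proper unbounded regular notion.
\end{thm}
\begin{proof}
The upper bound is in Theorem~\ref{thm:upper}. For hardness, use the type III schedule of Section~\ref{sec:construction}, with $v_0,v_1$ and $\ell=|f|$ taken from \eqref{eq:pump}. Keep free mode, and replace test mode by a \emph{search mode} in which outputs are arbitrary.

In search mode, $H$ may take special transitions, called probes, that record the tile of the round containing their source vertex. It may enter the final vertex only after two probes in consecutive passes have recorded tiles that do not match vertically. The unobservable event that selects a probe in $G_{m+1}$ is now shared with $G_1,\ldots,G_m$. Each $G_i$ enables it, as a self-loop, exactly when $a_i=\nu_i$. Both probes therefore concern the same address.

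Search mode can follow a complete path exactly when that path is inconsistent. In that case all of $B_0^T$ is output, and properness excludes a leak. A consistent complete path has only free outputs, so it leaks. Incomplete paths do not leak, as before. Thus the instance is non-opaque exactly when a tiling exists.
\end{proof}

\section{Conclusions}\label{sec:concl}

We classified the proper regular notions of opacity for distributed DESs with observable shared events and succinctly specified global secrets. Local observers of exponential size recognize the leaks exactly for the notions of type I, which include current-state, initial-state, infinite-step and, for fixed $K$, weak and strong $K$-step opacity. Every other notion is coNEXPTIME-complete or EXPSPACE-complete, and a finite test on its automaton decides which.

The classification leaves two cases open. It does not cover claims that name unboundedly many instants. Its lower bounds also use secrets that are unions of polynomially many boxes, and the boundary may be different when the secret is a single box or an explicit list of states.

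\end{document}
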